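# The Effective KL Radius of Supported Trust Region Optimization on a Finite Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

Supported Trust Region optimization (STR) uses importance-weighted behavior cloning to replace a KL constraint around the behavior policy with a support constraint. We show that when its actor is fitted to $n$ samples, the KL constraint returns in the worst case. Its per-state radius is $\log(n/\mathrm{poly})/H$, where $H$ is the effective horizon and poly is polynomial in the problem parameters. We assume an exact critic, all-policy coverage, importance ratios at most $B$, and an actor fitted to optimality in a class closed under the update. For the lower bound, we construct a three-state MDP with a two-parameter actor. With constant probability, $e^K/\mathrm{poly}$ samples leave every iterate $\Omega(1/H)$ below a policy of per-state KL at most $K/H$. This holds for $H,B\ge3$, $K\le H\log B$, and every polynomially bounded step-size schedule. Conversely, with a known behavior policy, normalized weights and step size $1/H$, $e^K\cdot\mathrm{poly}$ samples suffice to match every such policy. Reaching the support-constrained optimum therefore takes $B^H$ samples in the worst case, up to polynomial factors. A variant that stores its normalized weights needs only polynomially many.

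## 1 Introduction

Offline reinforcement learning (RL) has to improve on a behavior policy $\beta$ using only the data that $\beta$ collected. Exponentiated Advantage-Weighted Behavior Cloning (EAWBC) does so by fitting an actor to the logged actions, with larger weights on better actions. AWAC (Nair et al., 2020) and CRR (Wang et al., 2020) are methods of this kind, and both implicitly keep the actor close to $\beta$ in KL divergence.

Mao et al. (2023) proposed STR to remove this *density constraint*. STR multiplies each weight by the ratio of the current actor to $\beta$. In the idealized update, the actor then takes small steps and is limited only by a *support constraint*. Their analysis allows errors in the critic, but it takes the actor update to be exact. The algorithm itself fits the actor to a finite dataset and computes the next weights from that fit.

This paper asks how far the support-constrained guarantee extends to the fitted actor. We take the critic to be exact, the data to cover every supported policy, and the actor class to contain every exact update. Each fit is then a well-specified likelihood problem with bounded weights and error about $n^{-1/2}$. One might therefore expect polynomially many samples to suffice.

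They do not, and we determine the cost up to polynomial factors. To match every policy whose discounted trajectory KL from $\beta$ is at most $K$, STR needs about $e^K$ samples in the worst case. The lower bound holds with constant probability, for every polynomially bounded step-size schedule and every weighting of states. On our instance, STR improves on $\beta$ by at most about $\sqrt{(1-\gamma)\log n}$, while the support-constrained optimum can be better by a constant. The matching upper bound holds for every MDP and actor class that satisfy our assumptions, given a known $\beta$, normalized weights and step size $1-\gamma$.

The quantity $e^K$ is the familiar cost of importance sampling at divergence $K$ (Chatterjee & Diaconis, 2018). STR pays it at the level of whole trajectories, although it uses only one-step ratios. The cause is that the fitted actor is its only memory. If the weights are stored instead, the infinite-data iterates are unchanged and the sample complexity is polynomial.

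The closest negative results concern the iteration count of vanilla policy gradient (G. Li et al., 2021; Huang et al., 2026), or actors that cannot represent the update (X. Li et al., 2026). Neither obstruction is present here. Appendix A gives a fuller comparison.

## 2 Preliminaries

**RL.** We consider a finite MDP with transition kernel $P$, initial distribution $d_0$, discount $\gamma$, and horizon $H=1/(1-\gamma)$. Rewards lie in $[0,1-\gamma]$, so $V^\pi$, $Q^\pi$ and the return $\eta(\pi)=d_0V^\pi$ lie in $[0,1]$. An error of $1/H$ is thus one step's maximal reward. We write $A^\pi=Q^\pi-V^\pi$, $P_\pi$ for the state transition matrix, and $\mathcal R_\pi=(I-\gamma P_\pi)^{-1}$. The state distribution at time $t$ is $d_t^\pi$, and $d^\pi=(1-\gamma)\sum_t\gamma^td_t^\pi$.

**Offline RL.** The dataset $\mathcal D$ consists of $n$ independent pairs $s\sim d^\beta$, $a\sim\beta(\cdot|s)$. We delete all actions outside the support of $\beta$, so an optimal policy $\pi^*$ is an optimal support-constrained policy. The algorithm receives the exact $Q^{\pi_i}$ of each iterate $\pi_i$.

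**Assumption 2.1 (Coverage).** $\beta(a|s)\ge1/B$ for all available actions, and $d_t^\pi\le Cd^\beta$ for every $t$ and every, possibly nonstationary, policy $\pi$.

**Definition 2.2 (KL radius).** The radius of a policy $\pi$ is
$$K(\pi)=\max_s\ \mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\,\mathrm{KL}\big(\pi(\cdot|s_t)\,\|\,\beta(\cdot|s_t)\big)\ \Big|\ s_0=s\Big].$$

A policy with KL at most $K/H$ at every state has radius at most $K$. Every policy has radius at most $H\log B$.

## 3 A Finite-Sample Framework for EAWBC

An EAWBC step tilts a baseline policy $\nu$ and then fits the result in an actor class $\Pi$. Define
$$\mathrm{Tilt}_\alpha(\nu,\pi)(a|s)=\frac{\nu(a|s)\,e^{\alpha A^\pi(s,a)}}{Z(s)},\qquad
\mathrm{Fit}(\nu)\in\arg\max_{\pi\in\Pi}\sum_{(s,a)\in\mathcal D}\frac{\nu(a|s)}{\beta(a|s)}\log\pi(a|s),$$
where $Z(s)$ normalizes and $0\log0=0$. The penalty form of STR, with the importance-sampled objective of Mao et al. (2023, Section 4), is
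$$\pi_1=\beta,\qquad \pi_{i+1}=\mathrm{Fit}\big(\mathrm{Tilt}_\alpha(\pi_i,\pi_i)\big).\tag{1}$$

The next assumption removes approximation error from the actor.

**Assumption 3.1 (Closure).** $\Pi$ is compact, $\beta\in\Pi$, and $\mathrm{Tilt}_\alpha(\nu,\pi)\in\Pi$ for all $\nu,\pi\in\Pi$ and $\alpha>0$.

For example, suppose every $Q^\pi$ is linear in given features. Then the log-linear tilts of $\beta$ in those features, together with their limits, satisfy the assumption.

Let $\mathcal N_n$ be the size of a smallest $1/n$-net of $\Pi$ in the metric $\max_{s,a}|\sqrt{\pi(a|s)}-\sqrt{\pi'(a|s)}|$. For a failure probability $\delta$, put
$$D_n=\log(e\mathcal N_n/\delta),\qquad \xi=\sqrt{32BD_n/n},\qquad h(\pi,\nu)(s)=\big\|\sqrt{\pi(\cdot|s)}-\sqrt{\nu(\cdot|s)}\big\|_2 .$$

**Lemma 3.2 (Every fit is accurate).** Under Assumptions 2.1 and 3.1, with probability at least $1-\delta$, every $\nu\in\Pi$ satisfies $\mathbb E_{d^\beta}\,h(\mathrm{Fit}(\nu),\nu)\le\xi$.

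Our lower bounds apply to a wider family of updates:
$$\pi_1=\hat\beta,\qquad \pi_{i+1}\in\arg\max_{\pi\in\Pi}\sum_{(s,a)\in\mathcal D}c_i(s)\Big(\frac{\pi_i(a|s)}{\hat\beta(a|s)}\Big)^{\mu}e^{\alpha_iA^{\pi_i}(s,a)}\log\pi(a|s).\tag{2}$$
Here $\hat\beta$ is either $\beta$ or its maximum-likelihood estimate in $\Pi$. The state weights $c_i(s)>0$ and step sizes $\alpha_i\in(0,\bar\alpha]$ are arbitrary, and may depend on the data and the MDP. Keeping $Z(s)$, dropping it, and self-normalizing the ratios are all choices of $c_i$.

STR has $\mu=1$, while AWAC and CRR have $\mu=0$. Intermediate values temper the importance ratio, as in Hachiya et al. (2011). Table 1 summarizes our results.

**Table 1.** Worst-case sample size beyond which the method reliably comes within $1/(5H)$ of $\eta(\pi^*)$, under Assumptions 2.1 and 3.1 with $H,B\ge3$. Lower bounds assume polynomially bounded step sizes. Upper bounds assume known $\beta$, normalized weights and a suitable step size.

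| Method | Baseline policy | Sample size |
|---|---|---|
| AWAC, CRR (large steps) | $\beta$ | polynomial |
| Tempered STR | $\propto\pi_i^\mu\beta^{1-\mu}$ | at least $\mu^2(B-1)^{(H-1)/4}/\mathrm{poly}$ |
| STR | $\pi_i$ | $B^H$, up to polynomial factors |
| STR with stored weights | previous target | polynomial |

## 4 The Effective KL Radius of STR

All proofs are in Appendix B. We write $\mathrm{kl}$ for the KL divergence between Bernoulli distributions and $\sigma$ for the logistic function.

### 4.1 A lower bound on three states

**Instance.** Fix $H,B\ge3$, $p\in(1/B,1)$ and $L>0$, and let $x=e^{-L/2}$. The MDP $\mathcal M(p,L)$ has three states.

- At the initial state **start**, the actions are $a\in\{0,x,1\}$, and $\beta$ is uniform. The reward is zero. Action $a$ leads to **slow** with probability $a$ and to **safe** otherwise.
- The state **slow** is absorbing. Action $b\in\{0,1\}$ pays $(1-\gamma)b$, and $\beta(1|\text{slow})=1/B$.
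- The state **safe** is absorbing. Its only action pays $(1-\gamma)p$.

The actor class consists of the policies
$$\pi(a|\text{start})\propto e^{\theta a},\qquad \pi(1|\text{slow})=\sigma(\psi),\qquad(\theta,\psi)\in\mathbb R^2,$$
and their limits. For every policy,
$$Q^\pi(\text{start},a)=\gamma p+a\,w,\qquad w=\gamma\big(\pi(1|\text{slow})-p\big).\tag{3}$$
This is affine in $a$, so Assumption 3.1 holds. We have $d^\beta(\text{start})=1/H$, and each other state has mass at least $2/9$. Hence Assumption 2.1 holds with $C=2H$. Also $D_n=O(\log(en/\delta))$, $\eta(\beta)\ge\gamma/B$ and $\eta(\pi^*)=\gamma$.

**Theorem 4.1 (STR is trapped).** Let $L=(H-1)\,\mathrm{kl}(p\|1/B)$ and suppose
$$10^5\max(H,B)\le n\le\frac{e^L}{25(L+\bar\alpha+6)^2}.$$
With probability at least $1/25$, every run of (2) with $\mu=1$ on $\mathcal M(p,L)$ satisfies
$$\eta(\pi_i)\le\gamma p+e^{-L/2}\qquad\text{for all }i\ge1.$$

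The mechanism has two phases. While the actor is still learning at **slow**, the critic correctly reports that entering this state is a mistake. This lowers the probability of action $1$ at **start** to about $e^{-L}$. Once the critic changes its verdict, the exact update would recover. By then, however, the logged copies of action $1$ have tiny importance weights. The fit gains more from a chance imbalance between the nearly identical actions $0$ and $x$. Since the dataset is fixed, the same imbalance acts at every later iteration.

**Corollary 4.2 (Radius $K$ costs $e^K$ samples).** Let $H,B\ge3$ and $0<K\le H\log B$, and suppose
$$10^5H^2B\le n\le\frac{e^K}{68HB^2(K+\bar\alpha+6)^2}.$$
There are an instance $\mathcal M(p,L)$ and a policy $\pi^\circ\in\Pi$, with $\mathrm{KL}(\pi^\circ\|\beta)\le K/H$ at every state, such that the following holds. With probability at least $1/25$, every iterate of (2) with $\mu=1$ has $\eta(\pi_i)<\eta(\pi^\circ)-1/(5H)$.

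The gap to the support-constrained optimum can be much larger.

**Corollary 4.3 (Little improvement over $\beta$).** Let $H,B\ge3$ and $n\ge10^5\max(H,B)$. Let $L>0$ solve $e^L=25n(L+\bar\alpha+6)^2$, so that $L=O(\log(n(1+\bar\alpha)))$. If $L<(H-1)\log B$, there is an instance with $\eta(\pi^*)=\gamma$ on which, with probability at least $1/25$, every iterate of (2) with $\mu=1$ satisfies
$$\eta(\pi_i)\le\gamma/B+\sqrt{L/H}\le\eta(\beta)+\sqrt{L/H}.$$

Lemma 3.1 of Mao et al. (2023) motivates STR by showing that a density constraint limits the improvement over $\beta$. Corollary 4.3 gives a limit of the same kind for STR itself.

**Proposition 4.4 (Tempering and high probability).**

(a) Let $0<\mu\le1$, $p=3/4$ and $L=\frac{H-1}{4}\log(B-1)$. The conclusion of Theorem 4.1 holds for (2) with exponent $\mu$ whenever
$$10^5\max(H,B)\le n\le \frac{e^L}{25\big((L+\bar\alpha)/\mu+6\big)^2}.$$

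(b) In Theorem 4.1 or in (a), take $k$ disjoint copies of the instance, with separate parameters and a uniformly random initial copy. If also $n\ge10^5k^2\max(H,B)$, then with probability at least $1-2e^{-k/700}$, every iterate is at least $(\gamma(1-p)-e^{-L/2})/50$ below $\eta(\pi^*)$.

### 4.2 A matching upper bound

**Theorem 4.5 (Radius $K$ is attained).** Suppose Assumptions 2.1 and 3.1 hold and $0<\alpha\le1$. With probability at least $1-\delta$, the iterates (1) satisfy, for all $T\ge1$, all $K$, and every policy $\pi^\circ$ with $K(\pi^\circ)\le K$,
$$\eta(\pi^\circ)-\eta(\pi_{T+1})\le\frac{K+\alpha H+1}{\alpha T}+\frac{300\,BCH^{5/2}\,T}{\alpha}\sqrt{\frac{D_n\,e^{K+\alpha H}}{n}}.$$

For an accuracy $\varepsilon\in(0,1)$, take $\alpha=1/H$ and $T=\lceil2H(H\log B+2)/\varepsilon\rceil$. The last iterate is then within $\varepsilon$ of every policy with
$$K(\pi^\circ)\le\log n-O\big(\log(2HBCD_n/\varepsilon)\big).$$
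For $\varepsilon=1/(5H)$, Corollary 4.2 matches this threshold up to the logarithmic correction. Taking $K=H\log B$ gives the entry $B^H$ in Table 1.

The difficulty in the proof is that a fit says nothing reliable about an action whose target probability is below about $1/n$. Such an action may never return. We show that an action can become that unlikely only after the actor's value at the state has reached the comparator's value for the action, up to errors we control. Near-monotonicity then makes its loss harmless for this comparator.

### 4.3 Recovering the support constraint

Consider tilting the previous *target* in place of the previous actor:
$$\nu_1=\pi_1=\beta,\qquad\nu_{i+1}=\mathrm{Tilt}_\alpha(\nu_i,\pi_i),\qquad\pi_{i+1}=\mathrm{Fit}(\nu_{i+1}).\tag{4}$$
This is the dual-averaging form of the update (Abbasi-Yadkori et al., 2019; Vieillard et al., 2020). It agrees with (1) when the fits are exact. It stores $\nu_i$ at the dataset states, where normalization requires the critic at all supported actions.

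**Proposition 4.6 (Polynomial alternatives).** Under Assumptions 2.1 and 3.1, with probability at least $1-\delta$, the following hold for all $\alpha>0$ and $T\ge1$.

(a) The iterates (4) satisfy $\mathbb E_{d^\beta}\mathrm{TV}(\pi_{i+1},\pi_i)\le\alpha+2\xi$ and $\eta(\pi_{i+1})\ge\eta(\pi_i)-2CH\xi$. Moreover,
$$\eta(\pi^*)-\eta(\pi_{T+1})\le\frac{H(\log B+\alpha)}{\alpha T}+5CH^2T\xi.$$

(b) The normalized AWAC iterates $\pi_1=\beta$, $\pi_{i+1}=\mathrm{Fit}(\mathrm{Tilt}_\alpha(\beta,\pi_i))$ satisfy
$$\eta(\pi^*)-\eta(\pi_{T+1})\le\gamma^T+H^2\Big(\frac{\log B}{\alpha}+C\xi\Big).$$

Both parts follow from standard arguments. They show that neither weighted cloning nor small steps force the exponential cost. It arises from computing the next weights from the fitted actor.

## 5 Conclusion

Under coverage and closure, and even with an exact critic, the worst-case reach of fitted STR is a trajectory KL radius of $\log(n/\mathrm{poly})$. Its support-constrained guarantee extends to finite data only at a cost of about $B^H$ samples. This does not contradict the theorems of Mao et al. (2023), which assume exact actor updates.

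Our lower bounds concern the updates (2) and are not information-theoretic. They use two nearly identical actions and fit each iteration to optimality. We do not analyze Gaussian actors or implementations that take one gradient step per iteration. We also leave open whether the factor $e^{\alpha H}$ in Theorem 4.5 is necessary for larger steps.

## References

- Abbasi-Yadkori, Y., Bartlett, P., Bhatia, K., Lazić, N., Szepesvári, C., and Weisz, G. POLITEX: Regret bounds for policy iteration using expert prediction. *ICML*, 2019.
- Agarwal, A., Kakade, S., Lee, J., and Mahajan, G. On the theory of policy gradient methods. *JMLR*, 2021.
- Brandfonbrener, D., Whitney, W., Ranganath, R., and Bruna, J. Offline contextual bandits with overparameterized models. *ICML*, 2021.
- Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.
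- Hachiya, H., Peters, J., and Sugiyama, M. Reward-weighted regression with sample reuse for direct policy search in reinforcement learning. *Neural Computation*, 2011.
- Huang, A., Jiang, N., Kakade, S., Malladi, S., Krishnamurthy, A., and Foster, D. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.
- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Kozakowski, P., et al. Q-value weighted regression: Reinforcement learning with limited data. arXiv:2102.06782, 2021.
- Lazić, N., Hao, B., Abbasi-Yadkori, Y., Schuurmans, D., and Szepesvári, C. Optimization issues in KL-constrained approximate policy iteration. arXiv:2102.06234, 2021.
- Li, G., Wei, Y., Chi, Y., Gu, Y., and Chen, Y. Softmax policy gradient methods can take exponential time to converge. *COLT*, 2021.
- Li, X., Zhang, Y., and Jiang, N. Beyond state-wise mirror descent: Offline policy optimization with parametric policies. arXiv:2602.23811, 2026.
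- Mao, Y., Zhang, H., Chen, C., Xu, Y., and Ji, X. Supported trust region optimization for offline reinforcement learning. *ICML*, 2023. arXiv:2311.08935.
- Munos, R. Error bounds for approximate policy iteration. *ICML*, 2003.
- Nair, A., Gupta, A., Dalal, M., and Levine, S. AWAC: Accelerating online reinforcement learning with offline datasets. arXiv:2006.09359, 2020.
- Park, S., Frans, K., Levine, S., and Kumar, A. Is value learning really the main bottleneck in offline RL? *NeurIPS*, 2024.
- Swaminathan, A. and Joachims, T. The self-normalized estimator for counterfactual learning. *NeurIPS*, 2015.
- van de Geer, S. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.
- Vieillard, N., Kozuno, T., Scherrer, B., Pietquin, O., Munos, R., and Geist, M. Leverage the average: An analysis of KL regularization in reinforcement learning. *NeurIPS*, 2020.
- Wang, Z., et al. Critic regularized regression. *NeurIPS*, 2020.

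## A Related Works

**Overfitting of weighted objectives.** Swaminathan & Joachims (2015) identified propensity overfitting, in which a policy exploits the sampled actions regardless of their rewards. The second phase of our construction is an instance of it. Brandfonbrener et al. (2021) and Kozakowski et al. (2021) study related failures of actors that can fit individual data points. Park et al. (2024) observe overfitting of advantage-weighted regression in experiments. Our actor has two parameters, and every individual fit is accurate.

**Suppression of optimal actions.** Slow learning downstream can drive down the probability of an optimal action upstream. G. Li et al. (2021) use this idea to prove an exponential iteration bound for softmax policy gradient, and our first phase borrows it. Huang et al. (2026) show that REINFORCE can lose coverage even in a bandit. They also prove polynomial guarantees in contextual bandits for methods that reset the KL reference to the latest policy. STR makes such a reset at each step, so our result shows that resets alone do not suffice for an offline fitted actor at long horizons.

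**Mirror descent with a parametric actor.** The exact STR update is natural policy gradient, which converges polynomially (Agarwal et al., 2021). Lazić et al. (2021) study difficulties in implementing KL-based policy iteration. X. Li et al. (2026) prove an offline hardness result that relies on actor-critic incompatibility, and give a least-squares actor with polynomial guarantees in the compatible case. Our instance is compatible, so it separates weighted likelihood fitting from that approach. We are not aware of an earlier characterization of the KL radius that iterated importance-weighted cloning can reach from $n$ samples.

## B Proofs

### B.1 Accuracy of a fit

**Proof of Lemma 3.2.** We adapt the usual Hellinger argument for maximum likelihood (van de Geer, 2000). For $\nu,\pi\in\Pi$, let
$$g=\frac{\sqrt{\nu\pi}-\nu}{\beta},\qquad\Delta=\mathbb E_{d^\beta}h(\pi,\nu)^2 .$$
Then $|g|\le B$, $\mathbb Eg=-\Delta/2$ and $\mathbb Eg^2\le B\Delta$. For $\lambda=1/(4B)$,
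$$\mathbb Ee^{\lambda g}\le1+\lambda\mathbb Eg+\lambda^2\mathbb Eg^2\le e^{-\lambda\Delta/4}.$$
Let $\bar g$ be the sample mean. By Markov's inequality and a union bound, with probability at least $1-\delta$, all pairs in the net satisfy
$$\bar g\le\tfrac12\mathbb Eg+\frac{4B\log(\mathcal N_n^2/\delta)}{n}.$$
Moving $\sqrt\nu$ and $\sqrt\pi$ by at most $1/n$ changes $g$ by at most $3B/n$. The inequality therefore holds for all pairs in $\Pi$ after adding $5B/n$.

For $\pi=\mathrm{Fit}(\nu)$, optimality gives $\sum_{\mathcal D}(\nu/\beta)\log(\pi/\nu)\ge0$. Since $\log y\le2(\sqrt y-1)$, this implies $\bar g\ge0$. Hence $\Delta\le B(16\log(\mathcal N_n^2/\delta)+20)/n\le\xi^2$, and Jensen's inequality finishes the proof. ∎

### B.2 Lower bounds

Let $N_0,N_x,N_1$ be the action counts at **start**, with total $N$. Let $N'_0,N'_1$ be the counts at **slow**, with total $N'$. Define the event
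$$\mathcal E:\qquad N_0\ge N_x\ge N_1\ge N/4>0,\qquad N_0-N_x\ge\tfrac1{10}\sqrt{N_0+N_x},\qquad1\le N'_1\le N'/B.$$

**Lemma B.1.** Condition on the sampled states. If $N\ge10^4$ and $N'\ge10^4B$, then $\mathcal E$ has probability at least $0.048$. If $n\ge10^5\max(H,B)$, its unconditional probability is at least $1/25$.

*Proof.* By symmetry, $N_0\ge N_x\ge N_1$ has probability at least $1/6$. By Hoeffding's inequality, some count at **start** is below $N/4$ with probability at most $3e^{-N/72}$.

Given $J=N_0+N_x$, the difference $N_0-N_x$ is a simple random walk after $J$ steps. Its values are spaced by $2$, and each has probability at most $J^{-1/2}$. The event that $J\ge N/2$ and $0\le N_0-N_x<\sqrt J/10$ thus has probability at most $1/20+\sqrt{2/N}$. So the conditions at **start** hold with probability at least
$$\tfrac16-\tfrac1{20}-\sqrt{2/N}-3e^{-N/72}\ge0.1.$$

The Berry–Esseen theorem, with constant $1$, gives
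$$\Pr(N'_1\le N'/B)\ge\tfrac12-\Big(\tfrac{N'}{B}\big(1-\tfrac1B\big)\Big)^{-1/2}\ge0.487.$$
Also $\Pr(N_1'=0)\le e^{-10^4}$. The actions at the two states are conditionally independent, which proves the first claim.

For the second claim, $\mathbb EN\ge10^5$ and $\mathbb EN'\ge2\cdot10^4B$. A binomial variable $X$ falls below half its mean with probability at most $e^{-\mathbb EX/8}$. Both count conditions therefore hold except with probability $2e^{-2500}$. ∎

From now on, put $\Gamma=(L+\bar\alpha)/\mu$. Assume that $\mathcal E$ holds and that $n\le e^L/(25(\Gamma+6)^2)$. Then $x\le1/(30\sqrt n)$, and
$$\kappa:=\frac12-\frac{N_x}{N_0+N_x}\ge\frac1{20\sqrt n}\ge\frac{x(\Gamma+6)}4.\tag{5}$$
With sums over $a\in\{0,x,1\}$, define
$$m(\theta)=\frac{\sum_aa\,e^{\theta a}}{\sum_ae^{\theta a}},\qquad\hat m(y)=\frac{\sum_aa\,N_ae^{ya}}{\sum_aN_ae^{ya}},\qquad G=m^{-1}\circ\hat m.$$
Both $m$ and $\hat m$ are increasing bijections from $\mathbb R$ to $(0,1)$. Their derivatives are the variances of the corresponding distributions.

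**Lemma B.2 (The fitting map).**

1. $-2\le G(0)\le0$.
2. $G(y)-G(0)\le y$ for all $y\le0$.
3. If $y\le-L$, then $\hat m(y)\le x$ and $G(y)\le-\Gamma-2$.

*Proof.* (1) The counts are nonincreasing in $a$, so $\hat m(0)\le m(0)$. Also $\hat m(0)\ge N_1/N\ge1/4\ge x+e^{-2}\ge m(-2)$.

(2) It suffices to show $G'\ge1$. Let $u_a\propto N_ae^{ya}$ and $v_a\propto e^{G(y)a}$ be probability vectors indexed by $(0,x,1)$. They have the same mean, so $u-v=t\,(1-x,-1,x)$ for some real $t$. The function
$$I(u)=(1-x)\log u_0+x\log u_1-\log u_x$$
is unchanged by exponential tilting and strictly increases in the direction $(1-x,-1,x)$. We have $I(v)=0$, while (5) gives
$$I(u)=\log\frac{N_0}{N_x}-x\log\frac{N_0}{N_1}\ge4\kappa-x\log2\ge0.$$
Hence $t\ge0$, and $\mathrm{Var}(u)-\mathrm{Var}(v)=t(x-x^2)\ge0$. It follows that $G'(y)=\mathrm{Var}(u)/\mathrm{Var}(v)\ge1$.

(3) Using $N_1\le N_0$ and $e^{y}\le x^2$,
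$$\hat m(y)\le x\,\frac{N_x}{N_0+N_x}+x^2=x\big(\tfrac12-\kappa+x\big)\le x.$$
Removing action $1$ lowers the mean, so
$$m(-\Gamma-2)\ge x\,\sigma\big(-x(\Gamma+2)\big)\ge x\Big(\frac12-\frac{x(\Gamma+2)}4\Big).$$
By (5), the right side is at least $x(\frac12-\kappa+x)\ge\hat m(y)$. ∎

**Proof of Theorem 4.1 and Proposition 4.4(a).** We work on $\mathcal E$, which does not depend on the choices made in (2). Let $(\theta_i,\psi_i)$ be the parameters of $\pi_i$, and let $w_i$ be its slope in (3). Then $\eta(\pi_i)=\gamma p+m(\theta_i)w_i$.

*The recursion.* The objective in (2) separates over states, so the weights $c_i$ cancel. All counts are positive. Each maximizer is therefore finite, unique, and determined by matching the weighted mean action:
$$\theta_{i+1}=G(y_i),\qquad y_i:=\mu(\theta_i-\theta_1)+\alpha_iw_i,$$
$$\psi_{i+1}=\hat\psi+\mu(\psi_i-\psi_1)+\alpha_i/H,\qquad\hat\psi:=\log(N'_1/N'_0).$$
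Let $\psi_\beta=-\log(B-1)$. The initial parameters are $(0,\psi_\beta)$ when $\hat\beta=\beta$, and $(G(0),\hat\psi)$ when $\hat\beta$ is estimated. In both cases,
$$-2\le G(0)\le\theta_1,\qquad\hat\psi\le\psi_1\le\psi_\beta.$$

*Descent.* Set $\tau_1=0$ and $\tau_{i+1}=\mu\tau_i+\alpha_i$. By induction, $\psi_i-\psi_1\le\tau_i/H$. Hence $w_i\le-f(\tau_i)$ for the decreasing function
$$f(\tau)=\gamma\big(p-\sigma(\psi_\beta+\tau/H)\big).$$
For Theorem 4.1, let $\bar\tau$ be the zero of $f$. For Proposition 4.4(a), let $\bar\tau=H\log(B-1)$, so that $f\ge\gamma/4$ on $[0,\bar\tau]$.

Let $j$ be the first index with $\tau_{j+1}\ge\bar\tau$, or $j=\infty$ if there is none. For $i\le j$ we have $w_i\le0$, and so $\eta(\pi_i)\le\gamma p$. It remains to treat $j<\infty$.

Put $y_0=0$. If $i\ge2$ and $y_{i-1}\le0$, Lemma B.2(2) gives $\theta_i-\theta_1\le G(y_{i-1})-G(0)\le y_{i-1}$. By induction,
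$$y_i\le\mu y_{i-1}-\alpha_if(\tau_i)\le0\qquad(1\le i\le j).$$
For Theorem 4.1, $\mu=1$, and comparison with a left Riemann sum gives
$$y_j\le-\int_0^{\bar\tau}f=-\gamma H\int_{\psi_\beta}^{\sigma^{-1}(p)}\big(p-\sigma(\psi)\big)\,d\psi=-(H-1)\,\mathrm{kl}(p\|1/B)=-L.$$
For Proposition 4.4(a), induction gives $y_i\le-\gamma\tau_{i+1}/4$. Again $y_j\le-\gamma\bar\tau/4=-L$.

*No recovery.* Suppose $y_i\le-L$. Lemma B.2(3) gives $m(\theta_{i+1})\le x$ and $\theta_{i+1}-\theta_1\le-\Gamma$. Since $w_{i+1}\le1$,
$$\eta(\pi_{i+1})\le\gamma p+x,\qquad y_{i+1}\le-\mu\Gamma+\bar\alpha=-L.$$
Induction from $i=j$ covers all later iterates, and Lemma B.1 bounds the probability of $\mathcal E$. ∎

**Proof of Proposition 4.4(b).** In each copy, the expected state counts are at least $10^5k$ and $2\cdot10^4Bk$. All copies meet the count conditions of Lemma B.1 except with probability $2ke^{-2500k}\le e^{-k/700}$. Given such sampled states, the $k$ events $\mathcal E$ are independent, each with probability at least $0.048$. By Hoeffding's inequality, at least $k/50$ of them occur, except with probability $e^{-2k(0.028)^2}\le e^{-k/700}$. The preceding proof bounds the value of each such copy by $\gamma p+x$ at all iterations. Every other copy has value at most $\gamma$. ∎

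**Proof of Corollary 4.2.** Let $F(q)=\mathrm{kl}(q\|1/B)$. The binary entropy of $1/H$ is at most $\log(eH)/H$, so
$$F(1-1/H)\ge(1-1/H)\log B-\log(eH)/H.\tag{6}$$
Set $L=K-\log(eHB^2)$. The assumed range of $n$ implies $L>0$ and lies within the range in Theorem 4.1. By (6) and $K\le H\log B$, we have $L\le(H-1)F(1-1/H)$. So $L=(H-1)F(p)$ for some $p\in(1/B,1-1/H]$.

Let $\pi^\circ$ equal $\beta$ at **start**, and let $\pi^\circ(1|\text{slow})=p+1/H$. Convexity of $F$ and (6) give
$$HF(p+1/H)\le L+F(p)+H\big(F(1)-F(1-1/H)\big)\le L+\log B+\log(eBH)=K.$$
Thus $\pi^\circ$ satisfies the per-state constraint. By (3), $\eta(\pi^\circ)\ge\gamma p+\gamma/(3H)\ge\gamma p+2/(9H)$. Since $x\le1/(30\sqrt n)<1/(45H)$, Theorem 4.1 gives the claim. ∎

**Proof of Corollary 4.3.** Choose $p\in(1/B,1)$ with $(H-1)\mathrm{kl}(p\|1/B)=L$. Pinsker's inequality gives $\gamma(p-1/B)\le\sqrt{L/(2H)}$. Also $L\ge1$ and $x\le1/(30\sqrt H)$. Hence $\gamma p+x\le\gamma/B+\sqrt{L/H}$, and Theorem 4.1 applies. ∎

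### B.3 Upper bounds

We work on the event of Lemma 3.2. Write $V_i,Q_i,A_i$ for the value functions of $\pi_i$, and $\langle\cdot,\cdot\rangle$ for the sum over actions at a state. We use three elementary facts.

First, for $Q$ with values in $[0,1]$,
$$|\langle\pi-\nu,Q\rangle|\le\mathrm{TV}(\pi,\nu)\le h(\pi,\nu).\tag{7}$$

Second, let $\nu^+\propto\nu e^{\alpha Q}$ and $g=\langle\nu^+-\nu,Q\rangle$. The quantity $\log\langle\nu,e^{\alpha(Q-\langle\nu,Q\rangle)}\rangle$ is nonnegative by Jensen's inequality, and it equals $\alpha g-\mathrm{KL}(\nu^+\|\nu)$. Therefore
$$g\ge0,\qquad\log\nu^+(a)\ge\log\nu(a)+\alpha\big(Q(a)-\langle\nu,Q\rangle-g\big).\tag{8}$$

Third, expanding the resolvents and using Assumption 2.1 gives, for $f\ge0$, $k\ge0$ and any policies $\pi,\pi'$,
$$d_0P_{\pi'}^k\mathcal R_\pi f\le CH\,\mathbb E_{d^\beta}f,\qquad d_0\mathcal R_{\pi'}\mathcal R_\pi f\le CH^2\,\mathbb E_{d^\beta}f.\tag{9}$$

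The next lemma is an inexact form of the improvement argument of Agarwal et al. (2021).

**Lemma B.3 (Near-monotonicity).** Suppose $\langle\pi_{i+1}-\pi_i,Q_i\rangle\ge g_i-f_i$ for $i\le T$, where $g_i,f_i\ge0$ are functions of the state. Let $u_i=\mathcal R_{\pi_{i+1}}f_i$ and $U=\sum_{i\le T}u_i$. Then, at every state,
$$V_{i+1}-V_i\ge g_i-u_i,\qquad V_j\ge V_i-U\quad(i\le j\le T+1),\qquad\sum_{i\le T}g_i\le1+U.$$

*Proof.* The performance difference identity (Kakade & Langford, 2002) states that $V^{\pi'}-V^\pi=\mathcal R_{\pi'}\langle\pi'-\pi,Q^\pi\rangle$. Since $\mathcal R_{\pi_{i+1}}g_i\ge g_i$, the first claim follows. Summing it gives the other two. ∎

**Proof of Theorem 4.5.** Let $\pi_i^+=\mathrm{Tilt}_\alpha(\pi_i,\pi_i)$ and $e_i=h(\pi_{i+1},\pi_i^+)$. Closure and Lemma 3.2 give $\mathbb E_{d^\beta}e_i\le\xi$. By (7) and (8), Lemma B.3 applies with $g_i=\langle\pi_i^+-\pi_i,Q_i\rangle$ and $f_i=e_i$.

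Write $V^\circ,Q^\circ,P_\circ,\mathcal R_\circ$ for the quantities of $\pi^\circ$. Define the constants
$$\bar M=K+\alpha H+1,\qquad\Lambda=\bar M+3+\log(BH),$$
and the functions of the state
$$M=\mathcal R_\circ\big(\mathrm{KL}(\pi^\circ\|\beta)+\alpha+1/H\big),\qquad S_t=\alpha\sum_{i\le t}V_i,\qquad\zeta=4e^{\Lambda/2}\sum_{i\le T}e_i.$$
Then $0\le M\le\bar M$. Let $\ell(s)$ be the least nonnegative number such that
$$S_t(s)\ge\alpha t\big(V^\circ(s)-\ell(s)\big)-M(s)\qquad\text{for all }1\le t\le T.\tag{10}$$
Clearly $\ell\le1$. We claim that
$$\ell\le\gamma P_\circ\ell+2U+\zeta/\alpha.\tag{11}$$
This is immediate at states where $\zeta>2$. Fix a state $s$ with $\zeta(s)\le2$, and omit it from the notation. For each action, put
$$q(a)=Q^\circ(a)-\gamma(P\ell)(a)-2U,$$
$$\phi_t(a)=\log\beta(a)+\alpha t\,q(a)-\gamma(PM)(a)-S_t-\alpha-\zeta.$$
Let $k(a)$ be the first $i\le T$ with $\pi_i^+(a)<e^{-\Lambda}$, or $\infty$ if there is none.

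*Step 1: before the action becomes unlikely.* Let $t\le\min(k(a),T)$. For $i<t$,
$$\sqrt{\pi_{i+1}(a)}\ge\sqrt{\pi_i^+(a)}-e_i\ge\sqrt{\pi_i^+(a)}\,\big(1-e^{\Lambda/2}e_i\big).$$
Since $e^{\Lambda/2}e_i\le1/2$, this gives $\log\pi_{i+1}(a)\ge\log\pi_i^+(a)-4e^{\Lambda/2}e_i$. Combining it with (8) and Lemma B.3,
$$\log\pi_t^+(a)\ge\log\beta(a)+\alpha\sum_{i\le t}Q_i(a)-S_t-\alpha(1+U)-\zeta.$$
Applying (10) at the successor states gives
$$\alpha\sum_{i\le t}Q_i(a)\ge\alpha t\big(Q^\circ(a)-\gamma(P\ell)(a)\big)-\gamma(PM)(a).$$
As $t\ge1$, we conclude that
$$\log\pi_t^+(a)\ge\phi_t(a)+\alpha tU.\tag{12}$$

*Step 2: after the action becomes unlikely.* Suppose $k=k(a)\le T$. By (12), $\phi_k(a)+\alpha kU<-\Lambda$. Hence
$$\alpha k\big(q(a)+U\big)-S_k<-\Lambda+\log B+\bar M+\alpha+\zeta\le0.$$
So some $i\le k$ has $V_i\ge q(a)+U$. Lemma B.3 then gives $V_t\ge q(a)$ for $k\le t\le T$. Since $\phi_t(a)-\phi_{t-1}(a)=\alpha(q(a)-V_t)$, it follows that
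$$\phi_t(a)\le\phi_k(a)<-\Lambda\qquad(k\le t\le T).$$
This step uses no information about the action's probability after time $k$.

*Step 3: combining the actions.* Steps 1 and 2 give $e^{\phi_t(a)}\le\pi_t^+(a)+e^{-\Lambda}$ for all $a$ and $t\le T$. There are at most $B$ actions, so $\sum_ae^{\phi_t(a)}\le1+1/H$. By Jensen's inequality,
$$\sum_a\pi^\circ(a)\big(\phi_t(a)-\log\pi^\circ(a)\big)\le1/H.$$
Substitute the definition of $\phi_t$ and use $M=\mathrm{KL}(\pi^\circ\|\beta)+\alpha+1/H+\gamma P_\circ M$. This yields
$$\alpha tV^\circ-S_t-M\le\alpha t\,(\gamma P_\circ\ell+2U)+\zeta.$$
By the minimality of $\ell$, (11) follows.

*Step 4: the last iterate.* From (11), $\ell\le\mathcal R_\circ(2U+\zeta/\alpha)$. By (9),
$$d_0\ell\le2CH^2T\xi+4CHTe^{\Lambda/2}\xi/\alpha,\qquad d_0U\le CHT\xi.$$
Lemma B.3 and (10) give
$$V_{T+1}\ge\frac{S_T}{\alpha T}-U\ge V^\circ-\frac{\bar M}{\alpha T}-\ell-U.$$
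Therefore
$$\eta(\pi^\circ)-\eta(\pi_{T+1})\le\frac{\bar M}{\alpha T}+\frac{7CH^2T\,e^{\Lambda/2}\,\xi}{\alpha}.$$
Finally, $e^{\Lambda/2}=e^2\sqrt{BH}\,e^{(K+\alpha H)/2}$ and $7e^2\sqrt{32}<300$. ∎

**Proof of Proposition 4.6.** Take $\pi^*$ deterministic, and write $a^*$ for its action at the current state.

(a) Closure gives $\nu_i\in\Pi$, so $e_i=h(\pi_i,\nu_i)$ has $\mathbb E_{d^\beta}e_i\le\xi$. Since $\nu_{i+1}\ge e^{-\alpha}\nu_i$, we have $\mathrm{TV}(\nu_{i+1},\nu_i)\le\alpha$. Together with (7), this proves the trust region bound.

Apply Lemma B.3 with $g_i=\langle\nu_{i+1}-\nu_i,Q_i\rangle$ and $f_i=e_i+e_{i+1}$. By (9), $d_0u_i\le2CH\xi$, which proves the per-step bound. Summing (8) at $a^*$ and using (7) gives
$$\sum_{i\le T}A_i(s,a^*)\le\frac{\log B}{\alpha}+1+U(s)+\sum_{i\le T}e_i(s).$$
Apply $d_0\mathcal R_{\pi^*}$ and divide by $T$. The performance difference identity and (9) give
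$$\eta(\pi^*)-\frac1T\sum_{i\le T}\eta(\pi_i)\le\frac{H(\log B+\alpha)}{\alpha T}+3CH^2\xi.$$
By Lemma B.3, $\eta(\pi_{T+1})$ is below this average return by at most $d_0U\le2CHT\xi$.

(b) This is approximate policy iteration (Munos, 2003). The target $\nu=\mathrm{Tilt}_\alpha(\beta,\pi_i)$ satisfies
$$\langle\nu,Q_i\rangle\ge\alpha^{-1}\log\langle\beta,e^{\alpha Q_i}\rangle\ge\max_aQ_i(a)-\alpha^{-1}\log B.$$
Lemma B.3 therefore applies with $g_i=\max_aA_i$ and $f_i=\alpha^{-1}\log B+h(\pi_{i+1},\nu)$. Since $g_i\ge A_i(\cdot,a^*)$,
$$V^{\pi^*}-V_{i+1}\le\gamma P_{\pi^*}(V^{\pi^*}-V_i)+u_i.$$
By (9), $d_0P_{\pi^*}^ku_i\le H(\alpha^{-1}\log B+C\xi)$ for every $k$. Unrolling the recursion proves the claim. ∎
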